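# Optimal H∞ Scaling of Time-Scaled Edge Consensus with Bounded Gains on Finite-Range Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much disturbance rejection a large consensus network can gain from unequal time scales. Single integrators are placed on a $d$-dimensional grid with $N$ nodes and links of bounded range. Time scales and edge weights are arbitrary, subject to a uniform bound on the feedback gains. Performance is the $\mathcal H_\infty$-norm from additive rate disturbances to the edge states. With equal time scales, the best norm has order $N^{1/d}$. We prove that no design beats the order $N^{1/(d+2)}$, and that this exponent is attained. The bounds match up to a constant on the path, and up to a factor $\sqrt{\log N}$ on the nearest-neighbor planar grid. For $d\ge3$ they match up to $\sqrt{\log N}$ once the link range exceeds a constant depending only on $d$. Any polynomial improvement over equal time scales requires a superpolynomial spread of time scales.

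## 1. INTRODUCTION

Edge consensus describes a network through the differences between neighboring agents, which are the quantities that a formation or a sensor network must keep small. For identical agents and unit weights, Zelazo and Mesbahi [2] showed that the $\mathcal H_\infty$-norm of this model is governed by the algebraic connectivity of the graph. On a grid, the norm therefore grows in proportion to the side length.

Foight, Hudoba de Badyn, and Mesbahi [3, 4] added node time scales to the model and optimized its $\mathcal H_2$-norm. Farhat, Abou Jaoude, and Hudoba de Badyn [1] asked which distribution of time scales makes a network resilient in the $\mathcal H_\infty$ sense. They showed that a uniform choice is optimal when the parameters lie in common intervals and the noise intensities depend on them in a particular way. Unequal time scales appear in their design problem through constraints and penalties. This leaves open whether unequal time scales are themselves useful against given disturbances, and by how much.

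The known scaling laws do not settle this question. The dimension-dependent limitations in [5, 6] concern the $\mathcal H_2$-norm of spatially invariant feedback. Mistuning improves the stability margin of a platoon, with numerical evidence that it also helps the $\mathcal H_\infty$-norm [7]. Asymmetric weights give a size-independent convergence rate on lattices [8]. Directed and undirected leader-follower networks are compared in [9], and heterogeneous dynamic controllers for platoons are constructed in [10]. To our knowledge, the optimal $\mathcal H_\infty$ exponent over all time scales and weights was not known even for the path.

We allow every design whose feedback gains are at most one, with disturbances that do not depend on the design. The contributions are:

1. A lower bound for all such designs on every connected graph. On $d$-dimensional grids of fixed range, it has order $N^{1/(d+2)}$.
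2. Designs that attain this exponent:
   - (a) order $N^{1/3}$ on the path, using a hierarchy of plateaus in the time scales;
   - (b) order at most $N^{1/4}\sqrt{\log N}$ on the planar grid, using binomial time scales;
   - (c) order at most $N^{1/(d+2)}\sqrt{\log N}$ for $d\ge3$, using links of length at most a constant $q_d$.
3. A proof that the improvement is due to the time scales. If their largest ratio is $\kappa$, no choice of weights on the grid beats the order $N^{1/d}/(1+\log\kappa)$.

Notation is fixed in §2 and the design problem in §3. The results are proved in §4. A formation example is given in §5, and §6 concludes.

## 2. NOTATION AND PRELIMINARIES

The Euclidean and spectral norms are written $\|\cdot\|$. For a vector $x$, its mean is $\bar x$, and $x^\perp=x-\bar x\mathbf 1$. We write $X\lesssim Y$ if $X\le CY$, where $C$ depends only on the dimension $d$ and the range $q$. We write $X\asymp Y$ if both $X\lesssim Y$ and $Y\lesssim X$.

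A graph $\mathcal G=(\mathcal V,\mathcal E)$ is connected and undirected, with $N\ge2$ nodes, maximum degree $\Delta$, and incidence matrix $D$. The smallest positive eigenvalue of $DD^T$ is $\lambda_2$. The ball of radius $r$ around $v$ is $B(v,r)$. We call a sum of squared differences across edges, such as $\|D^Tx\|^2$, an *energy*.

The grid $\mathcal G_{n,d,q}$ has node set $\{1,\dots,n\}^d$, so $N=n^d$. Two nodes are adjacent when their $\ell_1$-distance is at most $q$. For this graph, $\lambda_2\asymp n^{-2}$.

We use one standard comparison. Suppose two graphs on the same nodes have bounded degree, and each edge of the first is spanned by a path of bounded length in the second. Then, by the Cauchy–Schwarz inequality, the first energy is at most a constant times the second.

## 3. EDGE CONSENSUS

Let $E=\mathbf{diag}(\epsilon)$ and $W=\mathbf{diag}(w)$ contain the positive time scales and edge weights. The model of [1, 3] is

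$$E\dot x=-DWD^Tx+\Omega\hat w-D\Gamma\hat v,\qquad z=D^Tx .$$

We take $\Omega=\sigma_wE$ and $\Gamma=\sigma_vW$, with $\sigma_w>0$. Agent $i$ then obeys

$$\dot x_i=\sum_{j:\,ij\in\mathcal E}a_{ij}\,(x_j-x_i+\sigma_v\hat v_{ij})+\sigma_w\hat w_i,\qquad a_{ij}=\frac{w_{ij}}{\epsilon_i},\tag{1}$$

where $\hat v_{ji}=-\hat v_{ij}$. Thus the rate disturbances and sensor errors are independent of the design.

This differs from the choice $\Omega=\sigma_wE^{1/2}$, $\Gamma=\sigma_vW^{1/2}$ optimized in [1]. Under that choice, multiplying $E$ and $W$ by $c$ leaves the protocol unchanged but divides the norm by $\sqrt c$.

A design $(E,W)$ is *admissible* if every gain satisfies $a_{ij}\le1$. For any gains in $[0,1]$ on the edges, put $(Ax)_i=\sum_ja_{ij}(x_i-x_j)$. Then

$$\|Ax\|\le\sqrt{2\Delta}\,\|D^Tx\|\le2\Delta\|x\|.\tag{2}$$

Let $\gamma(A)$ be the smallest constant such that

$$\|D^Tx\|\le\gamma(A)\,\|(sI+A)x\|\tag{3}$$

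for all complex $x$ and all nonzero imaginary $s$. By continuity, (3) also holds at $s=0$.

For an admissible design, $\gamma(A)=\|D^T(sI+A)^{-1}\|_\infty$. Since $\|E^{-1}DW\|\le\sqrt{2\Delta}$, the $\mathcal H_\infty$-norm of (1) lies between $\sigma_w\gamma(A)$ and $(\sigma_w^2+2\Delta\sigma_v^2)^{1/2}\gamma(A)$. We therefore study

$$\gamma^\star(\mathcal G)=\inf\{\gamma(E^{-1}DWD^T):(E,W)\text{ admissible}\}.$$

When proving upper bounds, we write $f=(sI+A)x$ and $\omega=|s|$. If $\omega\ge4\Delta$, then (2) gives $\|D^Tx\|\le\|f\|$. We may thus assume $0<\omega\le4\Delta$.

Separating time scales produces one-way links in the limit. Call a family of gains in $[0,1]$ a *cascade* if the nodes can be split into blocks $\mathcal V_0,\mathcal V_1,\dots$ and given numbers $p_i>0$ such that:

- $p_ia_{ij}=p_ja_{ji}$ whenever $i$ and $j$ lie in the same block;
- $a_{ij}=0$ whenever $j$ lies in a later block than $i$.

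**Lemma 1.** *Every cascade $A$ on $\mathcal G$ satisfies $\gamma^\star(\mathcal G)\le\gamma(A)$.*

*Proof.* Set $\epsilon_i=\delta^kp_i$ on $\mathcal V_k$. For an edge $ij$, with $i$ in the block of $j$ or a later one, set

$$w_{ij}=\max\{\epsilon_ia_{ij},\ \delta\min(\epsilon_i,\epsilon_j)\}.$$

This design is admissible for small $\delta>0$, and its gains tend to those of $A$ as $\delta\to0$. Its matrix $A_\delta$ therefore satisfies $\|(A_\delta-A)x\|\le o(1)\|D^Tx\|$. By (3), $\gamma(A_\delta)\le(1+o(1))\gamma(A)$. ∎

## 4. MAIN RESULTS

### 4.1. Limits on H∞ Performance

A small norm imposes two opposing requirements. The squared time scales must be spread over many nodes, and they must also be concentrated in a small region.

**Lemma 2.** *Consider an admissible design with $\gamma=\gamma(A)$. Put $r=2\sqrt\Delta\,\gamma$ and $\nu_i=\epsilon_i^2/\|\epsilon\|^2$. Then $r\ge1$, and the following hold.*

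*(a) $\sqrt N\le2r\sum_i\sqrt{\nu_i}$.*

*(b) Every real vector $g$ satisfies $\operatorname{Var}_\nu g\le\gamma^2\sum_{ij\in\mathcal E}\min(\nu_i,\nu_j)(g_i-g_j)^2$.*

*(c) If $h$ changes by at most one across each edge and has $\nu$-median $\mu$, then $\nu(|h-\mu|>kr)\le2^{-k}$ for all integers $k\ge0$.*

*Proof.* Combining (2) with (3) at $s=0$ gives $r\ge1$.

(a) Let $x=(sI+A)^{-1}\epsilon$. Then $\|sx\|\le\|\epsilon\|+\|Ax\|\le2r\|\epsilon\|$. The matrix $A$ is self-adjoint for the inner product defined by $E$, with kernel spanned by $\mathbf 1$. Hence $sx\to(\|\epsilon\|^2/\sum_i\epsilon_i)\mathbf 1$ as $s\to0$, which proves (a).

(b) Subtract the $\nu$-mean from $g$ and put $f=Eg$. Then $\mathbf 1^TEf=0$, so some $x$ solves $DWD^Tx=Ef$, that is, $Ax=f$. It follows that

$$\|f\|^2=g^TEf=(WD^Tg)^TD^Tx\le\gamma\|WD^Tg\|\,\|f\|.$$

Now use $w_{ij}\le\min(\epsilon_i,\epsilon_j)$.

(c) This is the argument of Gromov and Milman [11]. Let $g=\min\{1,(h-\mu-kr)_+/r\}$. It vanishes on a set of measure at least $1/2$, so $\sum_i\nu_ig_i^2\le2\operatorname{Var}_\nu g$. Every edge across which $g$ changes has an endpoint with $h>\mu+kr$. Thus (b) gives

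$$\nu(h>\mu+(k+1)r)\le\frac{2\Delta\gamma^2}{r^2}\,\nu(h>\mu+kr)=\tfrac12\nu(h>\mu+kr).$$

Iterate from $\nu(h>\mu)\le1/2$, and repeat the argument for $-h$. ∎

**Theorem 1.** *For every admissible design on a connected graph, some node $v$ satisfies*

$$N\le64\Delta\gamma^2\,\big|B\big(v,\,4\sqrt\Delta\,\gamma\log_2(2N)\big)\big|.$$

*With equal time scales, the minimum of $\gamma$ is $\lambda_2^{-1/2}$. On $\mathcal G_{n,d,q}$, every admissible design satisfies*

$$\gamma\gtrsim N^{1/(d+2)}\quad\text{and}\quad\gamma\gtrsim\frac{N^{1/d}}{1+\log\kappa},\qquad\kappa=\frac{\max_i\epsilon_i}{\min_i\epsilon_i}.$$

*Proof.* Choose $v$ with $\nu_v\ge1/N$. Apply Lemma 2(c) to the distance from $v$, with $k=\lfloor\log_2N\rfloor+1$. The exceptional set has measure less than $1/N$, so it excludes $v$, and $\mu\le kr$. Hence the nodes outside $B=B(v,2kr)$ contribute at most one to $\sum_i\sqrt{\nu_i}$. Lemma 2(a) gives $\sqrt N\le4r\sqrt{|B|}$.

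With equal time scales, Lemma 2(b) gives $\gamma^2\ge1/\lambda_2$. Equality holds for $E=I$ and $W=I$, by diagonalizing $DD^T$.

On the grid, apply Lemma 2(c) to each coordinate divided by $q$. The complement of the cube of half-side $kqr$ around the coordinate medians has measure at most $d2^{-k}$. Applying Cauchy–Schwarz on successive shells gives

$$\sum_i\sqrt{\nu_i}\le\sum_{k\ge1}(2kqr+1)^{d/2}(d2^{1-k})^{1/2}\lesssim r^{d/2}.$$

Lemma 2(a) now yields $N\lesssim r^{d+2}$.

Finally, at least $N/2$ nodes have first coordinate at distance at least $n/4-1/2$ from its median. These nodes have measure at least $1/(2\kappa^2)$. Lemma 2(c) then gives $n/4-1/2\le qr\log_2(4\kappa^2)$. ∎

Lemma 2(a) also shows that making one node so slow that it acts as a leader costs order $\sqrt N$. The designs below instead use a slow *core* of about $m^d$ nodes, where $m\asymp N^{1/(d+2)}$.

### 4.2. Time Scales and Edge Weights on the Path and in the Plane

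A *buffer* of length $b$ is a path of $b$ nodes with symmetric unit gains, whose first node also follows an input $u$ with gain one. Its output is the state of its last node. Its matrix $B_b$ is defined by $x^*B_bx=|x_1|^2+\sum_{i=2}^b|x_i-x_{i-1}|^2$. A *free* buffer has no input link.

**Lemma 3.** *Let $\alpha\ne0$, $\operatorname{Re}\alpha\ge0$, and $\ell=\min\{b,|\alpha|^{-1/2}\}$. Suppose $(\alpha I+B_b)x=ue_1+f$, and put $x_0=u$. Then $x_b=g_b(\alpha)u+\xi$, where*

$$|g_b(\alpha)|^2\le(1+|\alpha|^2b^4/9)^{-1},\qquad|\xi|^2\lesssim\ell^3\|f\|^2 .$$

*Moreover,*

$$\sum_{i=1}^b|x_i-x_{i-1}|^2\lesssim b^2\|f\|^2+|\alpha|^2\ell^3|u|^2,\qquad|\alpha|\,\|x\|^2\lesssim b^2\|f\|^2+|\alpha|^{1/2}|u|^2 .$$

*For a free buffer, $x_b=\bar f/\alpha+\xi$ with the same bound on $\xi$, and the energy is $\lesssim b^2\|f\|^2$.*

*Proof.* Put $\theta_k=(2k-1)\pi/(2b+1)$ for $1\le k\le b$. The eigenvalues and unit eigenvectors of $B_b$ are

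$$\beta_k=4\sin^2(\theta_k/2)\asymp k^2/b^2,\qquad\phi_k(i)=2\sin(i\theta_k)/\sqrt{2b+1}.$$

In particular, $\beta_1\le3/b^2$, $\phi_k(b)^2\le2/b$, and $\phi_k(1)^2\le2\beta_k/b$. Since $|\alpha+\beta_k|^2\ge|\alpha|^2+\beta_k^2$, comparison with integrals gives

$$\frac1b\sum_k\frac1{|\alpha+\beta_k|^2}\lesssim\ell^3,\qquad\frac1b\sum_k\frac{\beta_k}{|\alpha+\beta_k|^2}\lesssim\ell.\tag{4}$$

Cramer's rule gives $g_b(\alpha)=\prod_k\beta_k/(\alpha+\beta_k)$, and the first factor gives the stated bound. The first sum in (4) bounds $\xi$. The second, together with $|\alpha|/|\alpha+\beta_1|^2\lesssim b^2$, bounds $|\alpha|\|x\|^2$.

Because $B_b\mathbf 1=e_1$, the energy equals $\|B_b^{1/2}(\alpha I+B_b)^{-1}(f-\alpha u\mathbf 1)\|^2$. Its bound follows from (4) and $\beta_k(\mathbf 1^T\phi_k)^2=\phi_k(1)^2/\beta_k\le2/b$.

For a free buffer, the nonzero eigenvalues again have order $k^2/b^2$, and the squared eigenvector entries are at most $2/b$. The same calculation applies. ∎

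A long buffer filters the disturbances it receives, but adds disturbances of its own. The next design balances these effects at every frequency.

**Theorem 2.** *The path with $N$ nodes satisfies $\gamma^\star\asymp N^{1/3}$.*

*Proof.* The lower bound is in Theorem 1. Let $m=2^J$ be the smallest power of two with $m^3\ge N$. Define lists of buffer lengths by

$$U_0=(\underbrace{1,\dots,1}_{m}),\qquad U_{j+1}=(U_j,U_j,U_j,U_j,2^{j+1}).$$

The entries of $U_J$ sum to at least $m^3$. By induction, the cubes of the entries of $U_j$ sum to $4^j(m+2^{j+1}-2)$, which is at most $3m4^j$ for $j\le J$.

Start the path with a free buffer of length $m$. Continue with buffers whose lengths are listed in $U_J$, each following the output of the previous one. Truncate at $N$ nodes. This is a cascade.

Number the buffers from zero. Let $y_i$ be the output of buffer $i$, $b_i$ its length, and $F_i$ the norm of $f$ on it. Put $\ell_i=\min\{b_i,\omega^{-1/2}\}$. Lemma 3 gives

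$$y_0=c+\xi_0,\qquad y_i=g_{b_i}(s)y_{i-1}+\xi_i,$$

with $\omega|c|\le F_0/\sqrt m$ and $|\xi_i|\lesssim\ell_i^{3/2}F_i$. It also gives

$$\|D^Tx\|^2\lesssim m^2\|f\|^2+\omega^2\sum_{i\ge1}\ell_i^3|y_{i-1}|^2.\tag{5}$$

The contribution of $c$ to the last term is at most $3m^3F_0^2/m$. By linearity, we may now set $c=0$.

We divide the buffers into consecutive windows. If $\omega\le m^{-2}$, use a single window. Otherwise choose $j\in\{0,\dots,J\}$ with $1\le4^j\omega\le8$, and end a window after every buffer of length at least $2^j$. Each window is then a single buffer or is contained in a copy of $U_j$. In all cases,

$$\sum_{i\text{ in a window}}\ell_i^3\lesssim m/\omega .$$

Every window except possibly the first and last contains a buffer with $|g_b(s)|\le\vartheta:=\sqrt{9/10}$.

Let $\Phi_k$ be the norm of $f$ on window $k$. By Cauchy–Schwarz, the sum of $|\xi_i|$ over that window is $\lesssim(m/\omega)^{1/2}\Phi_k$. For $i$ in window $k$, it follows that

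$$|y_{i-1}|\lesssim(m/\omega)^{1/2}\sum_{l\le k}\vartheta^{k-l}\Phi_l .$$

By Young's convolution inequality, the last term in (5) is $\lesssim\omega^2(m/\omega)^2\|f\|^2$. Thus $\gamma(A)\lesssim m$, and Lemma 1 applies. ∎

In the plane, a product of two Ehrenfest chains suffices. The proof uses the commutation of a birth–death generator with the difference operator; see [12] for this technique.

**Theorem 3.** *Label the nodes of $\mathcal G_{n,2,1}$ by $\{0,\dots,M\}^2$, where $M=n-1$. Set*

$$\epsilon_{(i,j)}=\binom Mi\binom Mj,\qquad w_{(i,j),(i-1,j)}=\frac iM\epsilon_{(i,j)},\qquad w_{(i,j),(i,j-1)}=\frac jM\epsilon_{(i,j)}.$$

*This design is admissible and has $\gamma\le2\sqrt{n\log(2n)}$.*

*Proof.* The matrix of the design is $A_1\otimes I+I\otimes A_1$, where

$$(A_1x)_i=\frac iM(x_i-x_{i-1})+\frac{M-i}M(x_i-x_{i+1}).$$

All gains are at most one. In $A_1$, we have $\sum_ja_{ij}=1$ and $\sum_ja_{ji}\le1+2/M$. Hence $x^TA_1x\ge-\|x\|^2/M$.

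Let $(\nabla x)_i=x_i-x_{i-1}$ for $1\le i\le M$. Direct calculation gives $\nabla A_1=\tilde A\nabla$, where

$$(\tilde Az)_i=\Big(1+\frac1M\Big)z_i-\frac{M-i}Mz_{i+1}-\frac{i-1}Mz_{i-1}.$$

Therefore $z^T\tilde Az=\|z\|^2/M+\frac12\|\nabla^Tz\|^2$.

Put $\nabla_1=\nabla\otimes I$ and $S=\tilde A\otimes I+I\otimes A_1$. The horizontal edge states $z=\nabla_1x$ obey $\dot z=-Sz+\nabla_1f$. The two terms of size $1/M$ cancel, and so

$$\frac{\mathrm d}{\mathrm dt}\|z\|^2\le-\|\nabla_1^Tz\|^2+2f^T\nabla_1^Tz\le\|f\|^2.\tag{6}$$

The matrix $e^{-tS}$ is nonnegative, with row sums $e^{-2t/M}$. Its norm is at most $ne^{-2t/M}$, which is at most $1/2$ at $T=\frac n2\log(2n)$.

Let $\zeta(t)=\int_0^Te^{-\tau S}\nabla_1f(t-\tau)\,\mathrm d\tau$. By (6), $\|\zeta(t)\|^2\le\int_{t-T}^t\|f\|^2$, so $\|\zeta\|_{\mathcal L_2}^2\le T\|f\|_{\mathcal L_2}^2$. Since $z(t)=\sum_{k\ge0}e^{-kTS}\zeta(t-kT)$, we obtain $\|z\|_{\mathcal L_2}^2\le4T\|f\|_{\mathcal L_2}^2$. Adding the vertical edges gives $\gamma^2\le8T$. ∎

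### 4.3. Time Scales and Edge Weights in Higher Dimensions

Let $d\ge3$. Stretching a spatial fluctuation of the core over the whole grid now multiplies its energy by $(n/m)^{d-2}$. The design must therefore average in space as well as filter in time. We alternate *slabs*, which filter, with *mixers*, which average, and then embed the resulting network in the grid.

Both components consist of *layers*, each a $(d-1)$-dimensional box of nodes. On any layer, $L$ denotes the unweighted nearest-neighbor Laplacian, and $\mathcal Q(x)=x^*Lx$.

**Slabs.** A slab of thickness $b$ and width $R$ is the box $\{1,\dots,b\}\times\{1,\dots,R\}^{d-1}$ with symmetric unit gains. Its first layer follows an input vector $u$ node by node, and its last layer is the output $y$. The *core* is the slab with $b=R=m$ and no input links. Let $\mathcal D$ denote the energy of a slab, including its input links.

**Lemma 4.** *With $\ell=\min\{b,\omega^{-1/2}\}$, a slab satisfies $y=g_b(sI+L)u+\xi$ and*

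$$\|\xi\|^2\lesssim\ell^3\|f\|^2,\qquad\mathcal Q(y)\lesssim b^{-2}\|u^\perp\|^2+b\|f\|^2,$$

$$\mathcal D\lesssim b^2\|f\|^2+\omega^2\ell^3R^{d-1}|\bar u|^2+\omega^{1/2}\|u^\perp\|^2+u^*L^{1/2}u .$$

*For the core, $y=c\mathbf 1+\xi$ with $\omega|c|\le m^{-d/2}\|f\|$, and the three bounds hold with $u=0$.*

*Proof.* Diagonalize $L$. For each eigenvalue $\mu$, apply Lemma 3 with $\alpha=s+\mu$, writing $\ell_\alpha=\min\{b,|\alpha|^{-1/2}\}\le\ell$. The bound on $\mathcal Q(y)$ uses $\mu|g_b(\alpha)|^2\lesssim b^{-2}$ and $\mu\ell_\alpha^3\le b$. For $\mu>0$, the bound on $\mathcal D$ uses $\mu\le|\alpha|$ and $|\alpha|^2\ell_\alpha^3\le|\alpha|^{1/2}\le\omega^{1/2}+\mu^{1/2}$.

In the core, the term $\bar f/\alpha$ for $\mu=0$ gives $c$. Every other mode has $|\alpha|\gtrsim m^{-2}$, and hence $1/(m|\alpha|^2)\lesssim\ell_\alpha^3$. Its term $\bar f/\alpha$ can thus be included in $\xi$. The energy bound follows from the spectral gap of the cube. ∎

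**Averaging on an interval.** A *mesh* is a partition of $[0,R]$ into intervals, called cells, numbered from left to right. A signal assigns a value to each cell. Its energy $\mathcal Q$ is the sum of its squared jumps.

Let $R\ge64$ be a power of two, $a=R/4$, and $2^J=R/32$. For $0\le j\le J$, the mesh $\mathcal P_j$ consists of:

- unit cells on $[0,a+1]$;
- the cells $[a+2^{i-1},a+2^i]$ for $1\le i\le j$;
- cells of length $2^j$ on $I_j=[a+2^j,R]$.

A *cycle* takes a signal on the unit mesh $\mathcal P_0$ through the following steps.

1. For $j=1,\dots,J$, pass from $\mathcal P_{j-1}$ to $\mathcal P_j$. Each step merges one pair of cells and averages their values.
2. Replace the 23 values on $I_J$ by their average.
3. For $j=J,\dots,1$, halve the cells of $I_j$, one per step, copying their values. Then take one smoothing step. At every interior point of $I_j$ that separated two cells of $\mathcal P_j$, it replaces the adjacent values $(u,v)$ by $\big(\frac{3u+v}4,\frac{u+3v}4\big)$.

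This is modeled on a multigrid V-cycle, and the refinement rule is Chaikin's [13]. The cells left unmerged keep the number of cells between $R/4$ and $R$, which will allow the embedding in the grid.

Each step is a nonnegative matrix $K$ with unit row sums that preserves the integral of the signal. It changes the number of cells by at most one. Its nonzero entries satisfy $K_{ij}\ge1/23$ and $|i-j|\le22$.

Give the *scale* $h=2^j$ to the steps performed at index $j$, and $h=2^J$ to step 2. Cells at a step of scale $h$ have length at most $h$. There are at most $3R/h$ steps of that scale.

**Lemma 5.** *Start a cycle from $y$. After a step of scale $h$, the energy is $\lesssim h\,\mathcal Q(y)$. If $V$ is the matrix of the full cycle and $V'$ is its mirror image, then $\|V'Vy\|^2\le\frac12\|y\|^2$ whenever $\bar y=0$.*

*Proof.* Consider two adjacent intervals with union $I$. The squared difference between the averages of $y$ over them is at most $|I|$ times the energy of $y$ inside $I$. Summing this over adjacent cells proves the energy bound in steps 1 and 2.

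In step 3, consider the moment when index $j$ begins. Let $S_j$ be the energy inside $I_j$, and let $\delta_j$ be the jump at its left endpoint. Then $S_J=0$ and $|\delta_J|^2\le R\,\mathcal Q(y)$. For $j<J$, the two cells at that endpoint still hold the averages of $y$, and their union is $[a+2^{j-1},a+2^{j+1}]$. These unions overlap at most twice, so

$$\sum_j2^{-j}|\delta_j|^2\lesssim\mathcal Q(y).$$

Copying does not change the energy. Smoothing replaces the interior jumps $\chi_i$ by $\chi_i/2$ and $(\chi_i+\chi_{i+1})/4$, where missing terms at the ends are zero. It leaves the leftmost value in $I_j$ unchanged. Thus $S_{j-1}\le S_j/2+|\delta_j|^2$, which gives $S_j\lesssim2^j\mathcal Q(y)$. The cells to the left of $I_j$ hold averages of $y$ and contribute $\lesssim2^j\mathcal Q(y)$. This proves the first claim.

At index $j$, smoothing moves the left end of the constant region created in step 2 by at most $2^{j-1}$. Hence, on $[10R/32,R]$, the signal $v=Vy$ equals the average of $y$ over $[9R/32,R]$. By symmetry, $22R/32$ rows of $V'$ equal the uniform distribution on $I=[0,23R/32]$.

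Let $c$ be the average of $v$ on $I$. Since $V'$ is doubly stochastic, $\|v\|^2-\|V'v\|^2$ is the sum of the variances of $v$ under its rows. Therefore

$$\|v\|^2-\|V'v\|^2\ge\frac{22}{23}\sum_{i\in I}|v_i-c|^2\ge\frac{13}{23}\|v-c\mathbf 1\|^2\ge\frac12\|v\|^2 .$$

The second inequality holds because the $9R/32$ cells outside $I$ share their value with $13R/32$ cells inside it. The third uses $\bar v=0$. Finally, $\|v\|\le\|y\|$. ∎

**Mixers.** Each layer of a mixer of width $R$ is a product of $d-1$ meshes, with one node per product cell. Let $P_t$ be the diagonal matrix of cell volumes in layer $t$. The input $x_0=y$ lives on the unit mesh, and

$$(1+s)x_t+\eta_tP_t^{-1}Lx_t=K_tx_{t-1}+f_t,\qquad1\le t\le T.\tag{7}$$

The layers come in three groups.

1. There are $R$ layers with $K_t=I$ and $\eta_t=1$.
2. In each coordinate in turn, the steps of $(V'V)^\varrho$ are applied, one per layer.
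3. In $R$ further layers, the unit cells are halved by copying, one cell in every coordinate per layer.

In the last two groups, $\eta_t=\eta:=\eta_0/\log R$. The integer $\varrho$ and the number $0<\eta_0\le2^{1-d}$ are chosen below. All volumes are at least $2^{1-d}$, so (7) is a cascade whose blocks are the layers. The output $x_T$ has width $2R$.

Let $h_t$ be the scale of step $t$, with $h_t=1$ in the first and third groups. Then $T\asymp R$ and $\sum_th_t\lesssim R\log R$. The energy of the mixer is

$$\mathcal D=\sum_{t=1}^T\Big(\mathcal Q(x_t)+\sum_{i,j}(K_t)_{ij}|x_t(i)-x_{t-1}(j)|^2\Big).$$

**Lemma 6.** *One can choose $\varrho$ and $\eta_0$, depending only on $d$, so that the following hold.*

*(a) For all $y$ and $f$, $\ \|x_T\|^2+\mathcal D/\log R\lesssim\|y\|^2+R\log R\,\|f\|^2$.*

*(b) If $f=0$, then $\mathcal D\lesssim R\log R\,\mathcal Q(y)+R\omega^2\|y\|^2$. In this case $\bar x_T=(1+s)^{-T}\bar y$, and a constant input gives a constant output.*

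*(c) If $f=0$ and $\bar y=0$, then $\|x_T\|\le2^{-2d}\|y\|$ and $x_T^*L^{1/2}x_T\lesssim R\,\mathcal Q(y)$.*

*Proof.* Write $\|x_t\|_P^2=x_t^*P_tx_t$ and

$$\mathcal T_t=\sum_{i,j}(P_tK_t)_{ij}|x_t(i)-x_{t-1}(j)|^2 .$$

Multiply (7) by $2x_t^*P_t$ and take real parts. Because $K_t$ preserves constants and integrals,

$$\|x_t\|_P^2+\mathcal T_t+2\eta_t\mathcal Q(x_t)=\|x_{t-1}\|_P^2+2\operatorname{Re}x_t^*P_tf_t.\tag{8}$$

By Cauchy–Schwarz, $\sum_t\|f_t\|_P\lesssim(R\log R)^{1/2}\|f\|$. Summing (8) first bounds $\max_t\|x_t\|_P$, and then bounds $\eta\mathcal D$. This proves (a).

Now let $f=0$. The statements about means and constants follow directly from (7). For $t\le R$, we have $x_t=((1+s)I+L)^{-t}y$. Hence

$$\mathcal Q(x_t)\le\mathcal Q(y),\qquad\|x_t-x_{t-1}\|^2\lesssim\omega^2\|y\|^2+\mathcal Q(y),\qquad\mathcal Q(x_R)\le\frac{\|y\|^2}{2R}.\tag{9}$$

For $t\ge R$, write $x_t=v_t+e_t$, where

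$$v_t=(1+s)^{R-t}K_t\cdots K_{R+1}x_R,\qquad e_R=0.$$

We claim that $\mathcal Q(v_t)\lesssim h_t\mathcal Q(x_R)$. During a cycle, Lemma 5 bounds the differences along the active coordinate. A difference along another coordinate is itself a signal carried by that cycle. Its volume-weighted norm cannot increase, and it dominates the unweighted norm. There are boundedly many cycles, each ending at scale two, and the final halving costs at most a constant factor. This proves the claim.

Also $\|v_t\|\lesssim\|y\|$, and

$$v_t(i)-v_{t-1}(j)=-sv_t(i)+\big[(K_tv_{t-1})(i)-v_{t-1}(j)\big].$$

When $(K_t)_{ij}>0$, the bracket involves only differences over a bounded distance. The energy of $v$ therefore satisfies the bound in (b).

The error $e$ solves (7) with forcing $-\eta P_t^{-1}Lv_t$. In (8), its forcing term is at most $\eta\mathcal Q(e_t)+\eta\mathcal Q(v_t)$. Consequently,

$$\|e_T\|_P^2+\sum_{t>R}\big(\mathcal T_t(e)+\eta\mathcal Q(e_t)\big)\le\eta\sum_{t>R}\mathcal Q(v_t)\le C\eta_0R\,\mathcal Q(x_R),\tag{10}$$

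where $C$ depends only on $d$ and $\varrho$. Together with (9), this proves (b).

Suppose also that $\bar y=0$. The matrix $(V'V)^\varrho$ preserves constants and their orthogonal complement. By Lemma 5, its tensor power has norm at most $2^{-\varrho/2}$ on vectors of mean zero. Thus $\|v_T\|\le2^{(d-1-\varrho)/2}\|y\|$. By (9) and (10), $\|e_T\|^2\le2^{d-2}C\eta_0\|y\|^2$. Choosing first $\varrho$ large and then $\eta_0$ small gives the contraction in (c). Finally,

$$x_T^*L^{1/2}x_T\lesssim\|v_T\|\,\mathcal Q(v_T)^{1/2}+\|e_T\|^2\lesssim R\,\mathcal Q(y),$$

by (10) and the Poincaré inequality $\|y\|^2\lesssim R^2\mathcal Q(y)$. ∎

**The full cascade.** Let $m\ge64$ be a power of two, and let $k_*\ge0$ satisfy $2^{k_*d}\le m^2$. For $0\le k\le k_*$, set

$$R_k=2^km,\qquad b_k=\lceil m2^{-k(d-1)/2}\rceil .$$

Stage $k$ is a slab of thickness $b_k$ and width $R_k$, followed by a mixer of width $R_k$. Slab zero is the core, and each mixer feeds the next slab.

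Number all layers consecutively, and label each node by its layer and its cell indices. Let $\mathcal L$ be the graph joining nodes whose labels have $\ell_\infty$-distance at most 22. It has bounded degree and contains every link used above.

**Proposition 1.** *This cascade on $\mathcal L$ satisfies $\gamma(A)\lesssim m\sqrt{\log m}$.*

*Proof.* Every node outside the first layer has a link of gain at least $1/23$ to a nearby node in the preceding layer. By the comparison in §2, it suffices to bound the sum of the slab and mixer energies.

The number inside the ceiling defining $b_k$ is at least one. Using $d\ge3$ and summing geometric series, we obtain

$$R_kb_k\lesssim m^2,\qquad R_k\le m^{5/3},\qquad\sum_k\big(R_k^d+b_k^3R_k^{d-1}\big)\lesssim m^{d+2},\tag{11}$$

$$\sum_k\big(b_k^{-1}R_k^{1-d}+b_k^{-4}R_k^{2-d}\big)\le m^{-d}\sum_k\big(2^{-k(d-1)/2}+2^{kd}m^{-2}\big)\lesssim m^{-d}.\tag{12}$$

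Let $u_k$ and $y_k$ be the input and output of slab $k$, with $u_0=0$. Let $F_k$ and $G_k$ be the norms of $f$ on slab $k$ and mixer $k$. Put $\ell_k=\min\{b_k,\omega^{-1/2}\}$, so that $\ell_k\le\ell_{k-1}\le2^d\ell_k$.

Split the response of mixer $k$ into the parts due to $\bar y_k\mathbf 1$, to $y_k^\perp$, and to its own disturbance. Denote the energy of the second part by $\mathcal D_k^\perp$. By Lemmas 4 and 6 and (11), the total energy is $\lesssim m^2\|f\|^2+\Sigma_1+\Sigma_2$, where

$$\Sigma_1=\omega^2\sum_k\big(R_k^d|\bar y_k|^2+\ell_k^3R_k^{d-1}|\bar u_k|^2\big),$$

$$\Sigma_2=\sum_k\big(\omega^{1/2}\|u_k^\perp\|^2+u_k^*L^{1/2}u_k+\mathcal D_k^\perp\big).$$

*The means.* Let $c_0$ be the constant in Lemma 4 for the core, and put $c_k=g_{b_k}(s)\bar u_k$ for $k\ge1$. Lemmas 4 and 6 give $\bar y_k=c_k+\bar\xi_k$ and $|\bar u_{k+1}|\le|\bar y_k|+\zeta_k$, where

$$|\bar\xi_k|^2\lesssim\ell_k^3R_k^{1-d}F_k^2,\qquad\zeta_k^2\lesssim R_k^{2-d}\log m\;G_k^2 .$$

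Since $|g_b(s)|\le1$ and $\omega|g_b(s)|\le3/b^2$,

$$\omega|c_{k+1}|\le\omega|c_k|+Cb_k^{-2}(|\bar\xi_k|+\zeta_k).$$

Cauchy–Schwarz and (12) yield $\omega^2|c_k|^2\lesssim m^{-d}\log m\,\|f\|^2$ for every $k$. By (11), the $c_k$ contribute $\lesssim m^2\log m\,\|f\|^2$ to $\Sigma_1$.

For the remaining terms, use $\omega^2\ell_k^3\lesssim1$ and $\omega^2\ell_k^6\le m^2$. Their contribution is

$$\lesssim\sum_k\big((R_k+m^2)F_k^2+R_k\log m\,G_k^2\big)\lesssim m^2\|f\|^2 .$$

*The fluctuations.* Lemmas 4 and 6 give

$$\|y_k^\perp\|\le\|u_k^\perp\|+C\ell_k^{3/2}F_k,\qquad\|u_{k+1}^\perp\|\le2^{-2d}\|y_k^\perp\|+C(R_k\log R_k)^{1/2}G_k.\tag{13}$$

Put $\tilde F_k=\sum_{i\le k}2^{i-k}F_i$, and define $\tilde G_k$ in the same way. Then $\sum_k(\tilde F_k^2+\tilde G_k^2)\lesssim\|f\|^2$. By linearity, we may treat the two kinds of disturbance separately.

Suppose first that $f$ is supported on the slabs. Then (13) gives $\|u_k^\perp\|+\|y_k^\perp\|\lesssim\ell_k^{3/2}\tilde F_k$. Lemma 4 in turn gives $\mathcal Q(y_k)\lesssim b_k\tilde F_k^2$. By Lemma 6(b,c) and (11),

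$$\omega^{1/2}\|u_k^\perp\|^2\lesssim m^2\tilde F_k^2,\qquad u_{k+1}^*L^{1/2}u_{k+1}\lesssim m^2\tilde F_k^2,\qquad\mathcal D_k^\perp\lesssim m^2\log m\,\tilde F_k^2 .$$

Suppose instead that $f$ is supported on the mixers. Then (13) gives $\|u_k^\perp\|^2+\|y_k^\perp\|^2\lesssim m^{5/3}\log m\,\tilde G_k^2$. Since $\|L\|\lesssim1$, Lemma 6(a) gives $\Sigma_2\lesssim m^{5/3}\log^2m\,\|f\|^2$.

In both cases, $\Sigma_2\lesssim m^2\log m\,\|f\|^2$. ∎

**Theorem 4.** *For every $d\ge3$, there is a constant $q_d$ such that, for every fixed $q\ge q_d$ and all $n\ge2$,*

$$N^{1/(d+2)}\lesssim\gamma^\star(\mathcal G_{n,d,q})\lesssim N^{1/(d+2)}\sqrt{\log N}.$$

*Proof.* Only the upper bound for large $n$ remains to be shown. Let $m$ be the smallest power of two with $m^{d+2}\ge n^d$. Let $k_*$ be the largest integer with $R_{k_*}\le c_dn$, where $c_d\le1$ is a small constant. For large $n$, we have $m\ge64$, $k_*\ge0$, and $2^{k_*d}\le m^2$. Thus Proposition 1 applies.

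The graph $\mathcal L$ has $T_*\asymp R_{k_*}$ layers. The side lengths $r_1(t),\dots,r_{d-1}(t)$ of layer $t$ are comparable to $m+t$, and they change by at most one between consecutive layers. Interpolate them linearly and set

$$\mathcal R=\{(t,y):1\le t\le T_*,\ 0\le y_j\le r_j(t)\text{ for all }j\}.$$

The change of variables $y_j\mapsto y_j(m+t)/r_j(t)$ is bi-Lipschitz. It maps $\mathcal R$ onto a convex truncated pyramid whose diameter and inradius both have order $R_{k_*}$. Radial rescaling about the center of an inscribed ball maps this body onto a cube of side $R_{k_*}$. Both maps have bi-Lipschitz constants that depend only on $d$ and not on $c_d$.

Dilate that cube onto $[1,n]^d$. For small enough $c_d$, the composite map multiplies all distances by factors between $2\sqrt d$ and a constant. Rounding to the nearest grid point therefore embeds the nodes of $\mathcal L$ injectively, with three properties:

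- Edges of $\mathcal L$ have bounded length in the grid.
- Every grid node is within a bounded distance of an embedded node.
- Embedded nodes at bounded grid distance are at bounded distance in $\mathcal L$.

Choose $q_d$ larger than the first two bounds. Run the cascade of Proposition 1 on the embedded nodes. Let each remaining node $i$ follow a nearest embedded node $\pi(i)$ with gain one. This is again a cascade, and

$$x_i-x_{\pi(i)}=\frac{f_i-sx_{\pi(i)}}{1+s}.$$

Each embedded node has boundedly many followers. On $\mathcal L$, the identity $sx=f-Ax$ and (2) bound $\|sx\|^2$ by a constant times $\|f\|^2$ plus the energy of $\mathcal L$. Hence the edges of $\mathcal L$ and the follower links together have energy $\lesssim m^2\log m\,\|f\|^2$.

By the second and third properties, every grid edge is spanned by a path of bounded length in these links. The comparison in §2 and Lemma 1 complete the proof. ∎

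Increasing the range by a fixed amount changes the energy by at most a constant factor. Theorems 1–4 therefore combine as follows, with $q_1=q_2=1$.

**Corollary 1.** *For every $d\ge1$ and every fixed $q\ge q_d$,*

$$\lim_{n\to\infty}\frac{\log\gamma^\star(\mathcal G_{n,d,q})}{\log N}=\frac1{d+2}.$$

*If the time scales are required to be equal, the limit is $1/d$.*

## 5. FORMATION CONTROL EXAMPLE

Consider $n^2$ velocity-controlled vehicles holding a square formation, and let $x$ be one coordinate of their position errors. With equal time scales, the best admissible weights give

$$\gamma=\frac1{2\sin(\pi/2n)}\ge\frac n\pi .$$

Under Theorem 3, the vehicle in column $i\in\{0,\dots,n-1\}$ applies gain $i/(n-1)$ to its left neighbor and gain $1-i/(n-1)$ to its right neighbor. It uses the same rule across rows. The resulting guarantee $2\sqrt{n\log(2n)}$ is below $n/\pi$ for all $n\ge250$, and the ratio of the two tends to zero.

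The time scales in this example span an exponentially large range. By Theorem 1, a superpolynomial range is unavoidable for any polynomial improvement. The vehicles, however, implement only the ratios $w_{ij}/\epsilon_i$. Here these lie between $1/(n-1)$ and one, and each vehicle computes them from $n$ and its own place in the formation.

## 6. CONCLUSION

For edge consensus with bounded gains and design-independent disturbances, optimizing the time scales changes the $\mathcal H_\infty$ exponent of a $d$-dimensional grid from $1/d$ to $1/(d+2)$. The lower bound holds for every fixed link range. The matching designs use nearest-neighbor links for $d\le2$ and links of a dimension-dependent bounded range for $d\ge3$.

Three questions remain open:

- whether the factor $\sqrt{\log N}$ is necessary for $d\ge2$;
- whether nearest-neighbor links suffice for $d\ge3$;
- how much more can be gained by directed protocols that are not limits of time-scaled undirected ones.

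## References

[1] O. Farhat, D. Abou Jaoude, M. Hudoba de Badyn, $\mathcal H_\infty$ network optimization for edge consensus, *European Journal of Control* (2021). arXiv:2107.02595.

[2] D. Zelazo, M. Mesbahi, Edge agreement: Graph-theoretic performance bounds and passivity analysis, *IEEE Transactions on Automatic Control* 56 (2011).

[3] D. R. Foight, M. Hudoba de Badyn, M. Mesbahi, Time scale design for network resilience, *IEEE Conference on Decision and Control* (2019). arXiv:1909.07864.

[4] D. R. Foight, M. Hudoba de Badyn, M. Mesbahi, Performance and design of consensus on matrix-weighted and time-scaled graphs, *IEEE Transactions on Control of Network Systems* 7 (2020).

[5] B. Bamieh, M. R. Jovanović, P. Mitra, S. Patterson, Coherence in large-scale networks: Dimension-dependent limitations of local feedback, *IEEE Transactions on Automatic Control* 57 (2012).

[6] E. Tegling, P. Mitra, H. Sandberg, B. Bamieh, On fundamental limitations of dynamic feedback control in regular large-scale networks, arXiv:1710.02880.

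[7] P. Barooah, P. G. Mehta, J. P. Hespanha, Mistuning-based control design to improve closed-loop stability of vehicular platoons, arXiv:0812.1030.

[8] H. Hao, P. Barooah, Improving convergence rate of distributed consensus through asymmetric weights, arXiv:1203.2717.

[9] M. Pirani, H. Sandberg, K. H. Johansson, A graph-theoretic approach to the $\mathcal H_\infty$ performance of dynamical systems on directed and undirected networks, arXiv:1804.10483.

[10] R. Pates, Exploiting heterogeneity in the decentralised control of platoons, arXiv:2406.07271.

[11] M. Gromov, V. D. Milman, A topological application of the isoperimetric inequality, *American Journal of Mathematics* 105 (1983).

[12] D. Chafaï, A. Joulin, Intertwining and commutation relations for birth–death processes, *Bernoulli* 19 (2013).

[13] G. M. Chaikin, An algorithm for high-speed curve generation, *Computer Graphics and Image Processing* 3 (1974).
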